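\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib,palatino}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CTS}{{\sf CTS}}
\newcommand{\TO}{{\sf TO}}
\newcommand{\SO}{{\sf SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{\bf Coordinated Transaction Scheduling versus Tie Optimization under Forecast Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated Transaction Scheduling (CTS) clears arbitrage offers against the system operators' price forecast and settles them at real-time prices. We compare it with Tie Optimization (TO), which simply implements the forecast optimum. Our model has $N$ risk-neutral bidders, no fees and no tie-line limits. Suppose that every pair of areas can trade, that forecast prices are affine with fixed slopes, and that bidders may submit any continuous nondecreasing offers. Then, for arbitrary forecast errors and private information, every equilibrium falls short of TO by at most a fraction $\kappa^2/N^2$ of the expected ex-post optimal welfare. Here $\kappa$ is the condition number of the true dispatch cost relative to the forecast slopes. For $\kappa=1$, the bound cannot be lowered below $1/(N+1)^2$. With finite budgets and nonnegative offer prices, CTS is guaranteed to catch up with TO as $N$ grows if and only if every pair of areas can trade. If negative offer prices are allowed and the bidders have bounded, unbiased estimates of the optimal schedule with uncorrelated errors, then two-area CTS approaches the ex-post optimum at the optimal rate $1/N$, whatever the operators forecast.
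\end{abstract}

\section{Introduction}

Neighboring system operators (SOs) must fix the power exchanged between their areas before they know what that power will be worth. \citet{white} describe two ways to do so. Under Tie Optimization (TO), the SOs forecast their prices and schedule the interchange that equalizes them. Under Coordinated Transaction Scheduling (CTS), they clear offers from outside traders against the same forecast, and the traders collect the real-time price spread. US markets chose CTS because it keeps the SOs financially neutral. How much does that choice cost? The question was written into the tariff governing the New York--New England interface, which provided for a switch to TO if TO would save enough. The market monitor found instead that TO would have \emph{raised} production costs, by \$0.4 million in the second year, largely because of forecast errors (see \citealp{potomac}).

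Existing theory does not settle the comparison. \citet{ji} extend both mechanisms to stochastic forecasts, taking the offers as given. \citet{guo} prove that a generalization of CTS converges to the joint economic dispatch, under the assumption that offer prices tend to zero. The closest work, and our starting point, is that of \citet{ndrio}, who model CTS as a game between traders in two areas with one-parameter offers. With an affine spread and perfect information, they show that CTS is efficient at high liquidity and loses at most a quarter of the welfare at intermediate liquidity. They treat forecast errors for identical bidders who share one conjecture, and find that such bidders have only a limited ability to correct the SOs.

General offer curves and private information make the problem harder. Supply function games can have a continuum of equilibria (see \citealp{klemperer}), and efficiency bounds usually restrict the offers to a parametric family, as in \citet{johari} and \citet{lin}. The distribution-free bound of \citet{jiang} concerns a single storage arbitrageur. Information aggregation is understood for large Cournot markets (\citealp{palfrey,vives88}) and for linear equilibria with Gaussian signals (\citealp{vives11,lambert}), and \citet{tang} study it for day-ahead virtual bids. In CTS, moreover, the price that decides whether an offer clears is not the price that it is paid. An offer may therefore clear precisely when it loses money.

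In this paper, we bound the welfare of every equilibrium without computing any. Sections \ref{sec:mech} and \ref{sec:game} describe the model, which has risk-neutral bidders, no fees and no tie-line limits. We obtain four results. The first three require affine forecasts with fixed slopes.

First, if all pairs of areas can trade, offers are unlimited in size, and dispatch costs are smooth and strongly convex, then CTS trails TO by at most an $O(1/N^2)$ fraction of the ex-post optimal welfare. This holds for every joint law, with finite second moments, of forecasts, real-time prices and bidders' information (Section \ref{sec:errors}). Second, with finite budgets, bounded forecasts and nonnegative offer prices, the shortfall still vanishes as $N$ grows, but it need not vanish if a single pair of areas cannot trade (Section \ref{sec:liquidity}). Third, if all pairs can trade at nonnegative offer prices, no-regret learners trail TO by $O(1/\sqrt N)$ on any bounded sequence of forecasts and convex Lipschitz costs, and this rate is tight (Section \ref{sec:learning}). Fourth, once negative offer prices are allowed, two-area CTS does nearly as well as the average of the bidders' own bounded estimates, however wrong the SOs are (Section \ref{sec:correct}).

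Summing the gains from unilateral deviations is the method of smoothness arguments (see \citealp{roughgarden,schoppmann,feldman}). Our contribution to that method is a deviation that trades exactly the gap between the two schedules, and that moves prices in the same way no matter who makes it. The Appendix contains the proofs.

\section{The CTS Mechanism with Many Areas}
\label{sec:mech}

There are $n\ge2$ areas. A \emph{schedule} is a vector $Q\in\Rset^n$ of net imports that sum to zero. The SOs forecast the area prices at schedule $Q$ to be
\begin{equation}
p=\alpha_\SO-HQ,\qquad H=\operatorname{diag}(\beta_1,\dots,\beta_n).
\label{eq:forecast}
\end{equation}
The slopes $\beta_j>0$ are fixed, and $\alpha_\SO$ is random. TO selects the unique schedule $Q_\TO$ at which all forecast prices agree. For two areas, \eqref{eq:forecast} is the affine forecast of \citet{ndrio}. It can also be read as a market rule. The SOs may compute $Q_\TO$ by any method, and then clear CTS against the prices $H(Q_\TO-Q)$ with published slopes.

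The pairs of areas that can trade form a connected \emph{trading graph}. Orient each pair $e$ from an area $j$ to an area $l$. Let $D_e$ be the schedule that moves one unit from $j$ to $l$, and let $D$ be the matrix with columns $D_e$. An \emph{offer} $x_i$ of bidder $i$ consists of a continuous nondecreasing function $x_{i,e}:\Rset\to\Rset$ for each pair. It gives the signed quantity that she transports at each value of the forecast spread $\ip{p}{D_e}$. Write $x_i(p)$ for the vector of these quantities, and $S=\sum_i x_i$ for the aggregate offer. The market clears where \eqref{eq:forecast} holds and
\begin{equation}
Q=DS(p).
\label{eq:clear}
\end{equation}
The outcome $(p,Q)$ exists and is unique, because these equations say that $p$ minimizes the strongly convex function $\sum_j (p_j-\alpha_{\SO,j})^2/(2\beta_j)+\sum_e\int_0^{\ip{p}{D_e}}S_e(t)\,dt$.

The true saving in dispatch cost from schedule $Q$ is a random concave function $\Wcal(Q)$ with $\Wcal(0)=0$. Its gradient $\Pcal(Q)$ is the vector of real-time prices, defined up to a common constant. Bidder $i$ receives the \emph{position} $X_i=Dx_i(p)$ and the payoff $\ip{\Pcal(Q)}{X_i}$.

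\section{Modeling CTS as a Game of Incomplete Information}
\label{sec:game}

Equip schedules with the inner product $(Q,Q')=\ip{HQ}{Q'}$ and its norm $\|\cdot\|$. Equip prices with the dual seminorm $\|p\|_*=\max\{\ip pQ:\|Q\|\le1\}$, where $Q$ ranges over schedules. Define
\[
W_\TO=\E\,\Wcal(Q_\TO),\qquad W_\star=\E\max_Q\Wcal(Q).
\]

\textbf{Assumption 1.} In these norms, $\Wcal$ is almost surely $\mu$-strongly concave and $\Pcal$ is $L$-Lipschitz, for constants $0<\mu\le L$. Both $W_\star$ and $\E\|Q_\TO\|^2$ are finite.

\medskip
Put $\kappa=L/\mu$. Real-time prices may be nonlinear and coupled across areas. If $\Pcal(Q)=\alpha_\star-HQ$, then $\kappa=1$. With two areas, $\kappa=1$ for any affine real-time spread with a fixed slope, whether or not that slope matches the forecast.

Each bidder $i=1,\dots,N$ observes a signal $s_i$ and then chooses her offer. We place no further condition on the joint law of $(\alpha_\SO,\Wcal,s_1,\dots,s_N)$. An \emph{equilibrium} is a profile of measurable strategies, with square-integrable positions, at which no bidder can raise her expected payoff. Since signals may include randomization devices, this covers pure, mixed, correlated and Bayesian equilibria. We write $W_\CTS=\E\,\Wcal(Q)$ for the welfare of an equilibrium.

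We consider three possible restrictions on offers. A \emph{price floor} requires $x_{i,e}(0)=0$, so that nobody transports power against the forecast spread. This is the rule described by \citet{ndrio}. A \emph{budget} $B$ requires $|x_{i,e}|\le B$. A \emph{slope cap} $\ell$ requires $x_{i,e}$ to be $\ell w_e$-Lipschitz, where
\[
w_e=\Big(\beta_j\beta_l\sum_m\beta_m^{-1}\Big)^{-1}\quad\text{for the pair $e$ joining $j$ and $l$}.
\]
Setting $B=\infty$ or $\ell=\infty$ removes the corresponding restriction. Positions are automatically square-integrable under a floor or a finite budget.

\begin{proposition}[Existence]
\label{prop:exist}
Let Assumption 1 hold and let $B$ and $\ell$ be finite. If each bidder observes a finite-valued signal and can randomize privately, then an equilibrium exists, with or without the floor.
\end{proposition}

\section{Impact of Forecast Errors}
\label{sec:errors}

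We begin with unlimited offers, so that only market power and forecast errors are at work.

\begin{theorem}[CTS versus TO]
\label{th:main}
Let Assumption 1 hold, let the trading graph be complete, and let $B=\ell=\infty$. With or without the floor, every equilibrium satisfies
\begin{equation}
W_\CTS\ \ge\ W_\TO-\frac{\kappa^2}{N^2}\,W_\star .
\label{eq:main}
\end{equation}
If, in addition, $N\ge3$, $\Pcal(Q)=\alpha_\star-HQ$ and $\E[\alpha_\star\mid\alpha_\SO,s_1,\dots,s_N]=\alpha_\SO$, then
\begin{equation}
W_\CTS\ \ge\ \Big(1-\frac1{(N+1)^2}\Big)W_\TO .
\label{eq:sharp}
\end{equation}
For every $N$, some two-area market with $\kappa=1$ and $W_\TO=W_\star>0$ has an equilibrium that attains \eqref{eq:sharp} with equality.
\end{theorem}

The bound depends neither on the number of areas nor on the size or bias of the forecast error. With $\kappa=1$, ten bidders forfeit at most one percent of $W_\star$ relative to TO. The fraction $1/(N+1)^2$ is the classical welfare loss of $N$ Cournot competitors who face a linear demand. Thus, when the forecast is unbiased given everything the bidders know, \eqref{eq:sharp} shows that no equilibrium is worse than Cournot. By \eqref{eq:main}, arbitrary errors cost at most the equivalent of one bidder. We do not determine the exact constant for arbitrary errors, which for $\kappa=1$ lies between $1/(N+1)^2$ and $1/N^2$.

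The proof rests on the \emph{linear offer} $g$ with $g_e(t)=w_et$. Let $\bar p$ be the average of the forecast prices with weights proportional to $1/\beta_j$. On the complete graph, $g$ imports $(p_j-\bar p)/\beta_j$ into area $j$. By \eqref{eq:forecast}, these additional imports would bring every forecast price to $\bar p$. Hence
\begin{equation}
Dg(p)=Q_\TO-Q\quad\text{whenever } p=\alpha_\SO-HQ.
\label{eq:key}
\end{equation}
A bidder who has never seen the forecast can therefore buy the gap between the two schedules. By concavity, that gap pays at least $\Wcal(Q_\TO)-\Wcal(Q)$ in every state.

Adding a small multiple of $g$ to her offer has a cost, because it displaces her other trades and moves her settlement prices. We cannot control this cost for any one bidder. However, the aggregate offer is the same whoever adds $g$. When we sum over the bidders, the gain appears $N$ times, while the costs add up to those of a single trader who holds the whole schedule.

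\section{Impact of Liquidity \& Trading Pairs}
\label{sec:liquidity}

We do not claim that an equilibrium always exists with unlimited offers. Our next result allows limits, and so covers the equilibria with a floor that Proposition \ref{prop:exist} provides. Let $\bone_U$ be the indicator vector of a set $U$ of areas, and define the network constants
\[
c=\max_U\|\bone_U\|_*,\qquad \omega=\sum_e\|D_e\|,\qquad \nu=c\,\omega\ge1 .
\]
When $\|Q_\TO\|\le r$ almost surely, put $R=r\max_e w_e\|D_e\|$. With two areas, $\nu=1$ and $R$ is the corresponding bound on the TO schedule in megawatts.

\begin{theorem}[Limited liquidity]
\label{th:budget}
Let Assumption 1 hold, let the trading graph be complete, and let $\|Q_\TO\|\le r$. Impose the floor, and suppose that $\lambda=\min\{B/R,\ell\}$ is positive and finite. Then every equilibrium satisfies
\[
W_\CTS\ \ge\ W_\TO-\Big(\frac{\kappa^2}{N^2}+\frac{4\kappa\nu^2}{N\lambda}\Big)W_\star .
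\]
\end{theorem}

Without a slope cap, the second term is inversely proportional to the aggregate liquidity $NB$. The theorem relies on two features of the market design, namely a complete trading graph and fixed forecast slopes. Neither can be dropped.

\begin{proposition}
\label{prop:necessary}
Fix a finite budget $B$, and consider either of the following markets.
\begin{enumerate}
\item[(a)] The slopes $\beta_j$ are any given positive numbers, and the trading graph is not complete.
\item[(b)] There are two areas, and the slope of the forecast spread takes one of any two given distinct positive values, unobserved by the bidders.
\end{enumerate}
Then there is a two-state law of forecasts and real-time prices, with $\kappa=1$ and $W_\TO>0$, under which no trade is an equilibrium for every $N$, with or without the floor.
\end{proposition}

Together, the two results give a characterization. Fix the slopes, the floor and a finite budget. Then CTS catches up with TO as $N\to\infty$, in all equilibria and for all bounded forecasts under Assumption 1, \emph{if and only if every pair of areas can trade}. Offers between adjacent areas can produce every schedule, but they cannot be conditioned on the spread between distant areas. The guarantee needs offers that wheel power through intermediate areas.

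\subsection{Guarantees under repeated play}
\label{sec:learning}

\citet{ndrio} simulate bidders who choose from a finite menu with a bandit algorithm. We show that a guarantee against TO does not require such play to converge. We also drop Assumption 1, so that real-time prices may jump, as they do when dispatch costs are piecewise linear.

In rounds $t=1,\dots,T$, let the forecasts be arbitrary with $\|Q_\TO^t\|\le r$, and let $\Wcal^t$ be arbitrary concave functions. Payoffs use a supergradient $\Pcal^t(Q)$ with $\|\Pcal^t(Q)\|_*\le G$ for $\|Q\|\le r$. A bidder's \emph{regret} against an offer is the average amount per round that she would have gained by always submitting it, with the other offers unchanged.

\begin{theorem}[Learning]
\label{th:learn}
Let the trading graph be complete and impose the floor. If every bidder has regret at most $\rho$ against the single offer $g/\sqrt N$, then the CTS schedules $Q^t$ satisfy
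\[
\frac1T\sum_{t=1}^T\big(\Wcal^t(Q^t_\TO)-\Wcal^t(Q^t)\big)\ \le\ Gr\Big(\frac2{\sqrt N}+\frac\nu N\Big)+\rho\sqrt N .
\]
Conversely, for each $N\ge2$ there is a distribution over two-area rounds, including the offers, with $G=1$ and $r=3$, under which no bidder has positive expected regret against any fixed offer that obeys the floor, and the expected shortfall is at least $1/(16\sqrt N)$.
\end{theorem}

The Exp3.P algorithm of \citet{auer} observes only its own bounded payoffs. Its regret against each item of a finite menu tends to zero in probability, even against adaptive opponents. The last term therefore vanishes as $T\to\infty$ if every bidder runs it on a menu that contains $g/\sqrt N$.

\section{Correcting the SOs' Forecast}
\label{sec:correct}

Can CTS do much better than TO? Consider two areas, and let the scalars $Q$ and $\Pcal(Q)$ denote the flow and the real-time spread. Under the floor, $Q$ lies between $0$ and $Q_\TO$, so bidders cannot repair a forecast that is too timid or has the wrong sign. Without the floor, they can repair any forecast. The next result does not need \eqref{eq:forecast}. It allows any continuous nonincreasing forecast spread $\Pcal_\SO$, for which the market clears at the unique solution of $Q=S(\Pcal_\SO(Q))$.

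\begin{theorem}[Error correction]
\label{th:correct}
Consider two areas with no floor and any random continuous nonincreasing forecast spread. Let $\Pcal$ be nonincreasing and $\bar\beta$-Lipschitz, with a square-integrable root $Q_\star$. Let $q_i(s_i)\in[-A,A]$ be any estimates that the bidders can form, and let $\bar q$ be their average. If $A/N\le B\le\infty$, then for any slope cap, every equilibrium satisfies
\[
W_\star-W_\CTS\ \le\ \bar\beta\Big(\E(\bar q-Q_\star)^2+\frac{A^2}{2N}+\frac{8A^2}{N^2}\Big).
\]
\end{theorem}

If the errors $q_i-Q_\star$ have mean zero, are uncorrelated and have variance at most $\sigma^2$, the first term is at most $\sigma^2/N$. Every equilibrium is then within $O(1/N)$ of the ex-post optimum, although no participant knows it. An aggregate liquidity of $A$ suffices.

No mechanism has a better rate. Take a deterministic forecast and $\Pcal(Q)=\bar\beta(Q_\star-Q)$, with $Q_\star$ uniform on $[0,A]$. Given $Q_\star$, let the $s_i$ be independent Bernoulli variables with mean $Q_\star/A$, and let $q_i=As_i$. The expected posterior variance of $Q_\star$ given all the signals is $A^2/(6(N+2))$. Any rule based on them therefore loses at least $\bar\beta A^2/(12(N+2))$.

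Error correction extends to networks, complete or not, when budgets are finite and the slopes are known. We do not know whether the resulting rate is tight.

\begin{proposition}
\label{prop:network}
Fix a connected trading graph and a budget $0<B<\infty$, with no floor and any slope cap. Let forecasts follow \eqref{eq:forecast}, and let $\Pcal(Q)=\alpha_\star-HQ$, with ex-post optimal schedule $Q_\star$. Suppose that the bidders can form estimates $Df_i(s_i)$ with $|f_{i,e}|\le A$, whose average $\bar q$ satisfies $\E\|\bar q-Q_\star\|^2\le\sigma^2/N$. Then $W_\star-W_\CTS=O(N^{-2/3})$, uniformly over forecasts and equilibria.
\end{proposition}

\begin{thebibliography}{99}
\small
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Feldman et~al.(2016)]{feldman} M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden, and V.~Syrgkanis. The price of anarchy in large games. In \emph{STOC}, 2016.
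\bibitem[Glicksberg(1952)]{glicksberg} I.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 3, 1952.
\bibitem[Guo et~al.(2018)]{guo} Y.~Guo, Y.~Ji, and L.~Tong. Generalized coordinated transaction scheduling: A market approach to seamless interfaces. arXiv:1702.01474, 2018.
\bibitem[Ji et~al.(2016)]{ji} Y.~Ji, T.~Zheng, and L.~Tong. Stochastic interchange scheduling in the real-time electricity market. arXiv:1601.02191, 2016.
\bibitem[Jiang et~al.(2026)]{jiang} Z.~Jiang, X.~Nie, and S.~Skoulakis. The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660, 2026.
\bibitem[Johari and Tsitsiklis(2011)]{johari} R.~Johari and J.~Tsitsiklis. Parameterized supply function bidding: Equilibrium and efficiency. \emph{Operations Research}, 59, 2011.
\bibitem[Klemperer and Meyer(1989)]{klemperer} P.~Klemperer and M.~Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57, 1989.
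\bibitem[Lambert et~al.(2018)]{lambert} N.~Lambert, M.~Ostrovsky, and M.~Panov. Strategic trading in informationally complex environments. \emph{Econometrica}, 86, 2018.
\bibitem[LeeVanSchaick(2018)]{potomac} P.~LeeVanSchaick. Second year evaluation of CTS between New England and New York. Potomac Economics, 2018.
\bibitem[Lin and Bitar(2017)]{lin} W.~Lin and E.~Bitar. A structural characterization of market power in electric power networks. arXiv:1709.09302, 2017.
\bibitem[Minty(1962)]{minty} G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 1962.
\bibitem[Ndrio et~al.(2020)]{ndrio} M.~Ndrio, S.~Bose, L.~Tong, and Y.~Guo. Coordinated transaction scheduling in multi-area electricity markets: Equilibrium and learning. arXiv:2006.03618, 2020.
\bibitem[Palfrey(1985)]{palfrey} T.~Palfrey. Uncertainty resolution, private information aggregation and the Cournot competitive limit. \emph{Review of Economic Studies}, 52, 1985.
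\bibitem[Roughgarden(2015)]{roughgarden} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62, 2015.
\bibitem[Roughgarden and Schoppmann(2015)]{schoppmann} T.~Roughgarden and F.~Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. \emph{Journal of Economic Theory}, 156, 2015.
\bibitem[Tang et~al.(2017)]{tang} W.~Tang, R.~Rajagopal, K.~Poolla, and P.~Varaiya. Virtual bidding: Equilibrium, learning, and the wisdom of crowds. \emph{IFAC-PapersOnLine}, 50, 2017.
\bibitem[Vives(1988)]{vives88} X.~Vives. Aggregation of information in large Cournot markets. \emph{Econometrica}, 56, 1988.
\bibitem[Vives(2011)]{vives11} X.~Vives. Strategic supply function competition with private information. \emph{Econometrica}, 79, 2011.
\bibitem[White and Pike(2011)]{white} M.~White and R.~Pike. Inter-regional interchange scheduling: Analysis and options. ISO New England and New York ISO white paper, 2011.
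\end{thebibliography}

\appendix

\section{A Lemma on Market Clearing}

Part (i) below is the firm nonexpansiveness of resolvents (see \citealp{minty}). Parts (ii) and (iii) use the network structure.

\begin{lemma}
\label{lem}
Let finitely many offers $x_i$ have aggregate $S$ and outcome $(p,Q)$. Let another aggregate offer $S'$ have outcome $(p',Q')$ under the same forecast. Put $\Delta=Q'-Q$ and $Z=D(S'(p')-S(p'))$.
\begin{enumerate}
\item[(i)] We have $(\Delta,Z-\Delta)\ge0$, and hence $\|\Delta\|^2+\|Z-\Delta\|^2\le\|Z\|^2$. Exchanging $S$ and $S'$ also gives $\|\Delta\|\le\|D(S'(p)-S(p))\|$.
\item[(ii)] Each entry of $d=S(p')-S(p)$ satisfies $|d_e|\le c\|Z\|$, and $\sum_i\|Dx_i(p')-Dx_i(p)\|\le\nu\|Z\|$.
\item[(iii)] If the $x_i$ obey the floor, then $\|Q\|^2+\|Q_\TO-Q\|^2\le\|Q_\TO\|^2$ and $\sum_i\|Dx_i(p)\|\le\nu\|Q\|$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $\phi=p'-p=-H\Delta$, and note that $Dd=\Delta-Z$. Offers are nondecreasing, so every nonzero flow $d_e$ runs toward the endpoint with the strictly larger value of $\phi$. Thus $\ip{\phi}{Dd}\ge0$, which is (i).

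For (ii), suppose that $d_e\ne0$. Choose $t$ strictly between the values of $\phi$ at the endpoints of $e$, and let $U=\{j:\phi_j>t\}$. Every flow of $d$ that crosses the boundary of $U$ enters $U$, so $|d_e|\le\ip{\bone_U}{Dd}$. If $t\ge0$, then $\Delta_j<0$ on $U$. If $t<0$, then $\Delta_j>0$ off $U$. Since $\Delta$ sums to zero, $\ip{\bone_U}{\Delta}\le0$ in both cases. Hence $|d_e|\le-\ip{\bone_U}{Z}\le c\|Z\|$. The changes in the individual flows on $e$ share one sign and sum to $d_e$. Multiplying by $\|D_e\|$ and summing over $e$ gives the second claim.

For (iii), the floor makes every nonzero flow run toward the strictly higher forecast price. Hence $(Q_\TO-Q,Q)=\ip pQ\ge0$, which gives the first claim. The cut $U=\{j:p_j>t\}$ shows as above that the total flow on any pair is at most $\ip{\bone_U}{Q}\le c\|Q\|$ in absolute value. The individual flows on a pair again share one sign, and the second claim follows. \hfill$\square$

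\section{Proof of Proposition \ref{prop:exist}}

By the Arzel\`a--Ascoli theorem, the admissible offers form a compact metric space under locally uniform convergence. So do the maps from a finite signal set to offers. Fix the state, and let a sequence of offer profiles converge. The outcomes are bounded, and each of their limit points clears the limiting offers. By uniqueness of clearing, the outcomes and positions converge. Positions are bounded, and $\|\Pcal(0)\|_*^2\le2L\max\Wcal$ is integrable. Expected payoffs are therefore continuous, by dominated convergence. A game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium (\citealp{glicksberg}). \hfill$\square$

\section{Proof of Theorem \ref{th:main}}

Fix an equilibrium with outcome $(p,Q)$, and write $P=\Pcal(Q)$ and $h=Q_\TO-Q$. Every bidder can earn zero by offering nothing, so
\begin{equation}
\E\ip PQ\ge0.
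\label{eq:exit}
\end{equation}
Strong concavity gives $\Wcal(Q)\ge\ip PQ+\frac\mu2\|Q\|^2$. The Lipschitz condition gives $\max\Wcal-\Wcal(Q)\ge\|P\|_*^2/(2L)$. Therefore
\begin{equation}
\E\|Q\|^2\le\frac2\mu W_\CTS,\qquad \E\|P\|_*^2\le2L(W_\star-W_\CTS).
\label{eq:moments}
\end{equation}

\underline{The deviation:} Fix $\eps>0$, and let bidder $i$ submit $x_i+\eps g$. This offer obeys the floor if $x_i$ does. The aggregate offer becomes $S+\eps g$, so the new outcome $(p',Q')$ does not depend on $i$. Put
\[
P'=\Pcal(Q'),\qquad h'=Q_\TO-Q',\qquad \delta=(Q'-Q)/\eps,\qquad X_i'=Dx_i(p').
\]
By \eqref{eq:key}, Lemma \ref{lem} applies with $Z=\eps h'$. It yields
\begin{equation}
(\delta,h')\ge\|\delta\|^2,\qquad \|\delta\|^2+\|h'-\delta\|^2\le\|h'\|^2,\qquad\|\delta\|\le\|h\|.
\label{eq:delta}
\end{equation}
In particular, $Q'\to Q$, $h'\to h$ and $P'\to P$ in mean square as $\eps\to0$. The $X_i'$ are square-integrable by Lemma \ref{lem}(ii).

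The deviator's position is $X_i'+\eps h'$, and clearing requires $\sum_iX_i'=Q'-\eps h'$. Adding the $N$ equilibrium conditions gives
\begin{equation}
\E\big[\ip{P'}{Q'}+(N-1)\eps\ip{P'}{h'}-\ip PQ\big]\le0.
\label{eq:sum}
\end{equation}

\underline{Arbitrary forecasts:} We have
\[
\ip{P'}{Q'}-\ip PQ=\eps\ip{P'}\delta+\ip{P'-P}Q\ge\eps\ip{P'}\delta-\eps L\|\delta\|\|Q\|.
\]
Substitute this in \eqref{eq:sum} and divide by $\eps$. The Cauchy--Schwarz inequality and \eqref{eq:delta} give
\[
N\,\E\ip{P'}{h'}\le\E\big[\ip{P'}{h'-\delta}+L\|\delta\|\|Q\|\big]
\le\E\Big[\|h'\|\sqrt{\|P'\|_*^2+L^2\|Q\|^2}\Big].
\]
Let $\eps\to0$ and write $V=(\|P\|_*^2+L^2\|Q\|^2)^{1/2}$. Then
\begin{equation}
N\,\E\ip Ph\le\E\big[\|h\|V\big].
\label{eq:foc}
\end{equation}
By \eqref{eq:moments}, $\E V^2\le2\mu\big(\kappa(W_\star-W_\CTS)+\kappa^2W_\CTS\big)\le2\mu\kappa^2W_\star$. Strong concavity now gives
\begin{equation}
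W_\TO-W_\CTS\le\E\Big[\ip Ph-\frac\mu2\|h\|^2\Big]
\le\E\Big[\frac{\|h\|V}{N}-\frac\mu2\|h\|^2\Big]
\le\frac{\E V^2}{2\mu N^2}\le\frac{\kappa^2W_\star}{N^2}.
\label{eq:finish}
\end{equation}

\underline{Unbiased forecasts:} All schedules above are functions of $(\alpha_\SO,s_1,\dots,s_N)$. We may thus replace $\alpha_\star$ by $\alpha_\SO$ inside each expectation. Then $W_\TO=\frac12\E\|Q_\TO\|^2$ and $W_\TO-W_\CTS=\frac12\E\|h\|^2$. With $a=h'+Q=Q_\TO-\eps\delta$, inequality \eqref{eq:sum} becomes
\[
\E\big[(N-1)\|h'\|^2+2(\delta,h')-(\delta,a)\big]\le0.
\]
We have $(\delta,a)\le\frac{N+1}2\|\delta\|^2+\frac{\|a\|^2}{2(N+1)}$. By \eqref{eq:delta} and $N\ge3$, the integrand is at least
\[
(N-1)\|h'\|^2-\frac{N-3}2\|\delta\|^2-\frac{\|a\|^2}{2(N+1)}
\ \ge\ \frac{N+1}2\|h'\|^2-\frac{\|a\|^2}{2(N+1)}.
\]
Letting $\eps\to0$ gives $\E\|h\|^2\le\E\|Q_\TO\|^2/(N+1)^2$, which is \eqref{eq:sharp}.

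\underline{Tightness:} Write $\clip_K$ for the projection onto $[-K,K]$. Take two areas whose forecast and real-time spreads both equal $N+1-Q$. Let every bidder offer $\clip_1((N+1)t)$ at spread $t$. The market clears at $Q=N$ and $t=1$, and each bidder earns $1$. A deviation that leads to a spread $t\ge1/(N+1)$ earns $t(2-t)\le1$. One that leads to $0\le t<1/(N+1)$ earns at most $t(N+1)<1$. One that leads to $t<0$ has a positive position and loses money. The profile is therefore an equilibrium, and its welfare is $(1-(N+1)^{-2})W_\TO$. \hfill$\square$

\section{Proof of Theorem \ref{th:budget}}

Keep the notation of the previous proof. Inequalities \eqref{eq:exit}--\eqref{eq:delta} still hold, but $x_i+\eps g$ may be inadmissible. For $\theta=\eps/\lambda<1$, consider instead
\[
\tilde x_i=(1-\theta)x_i+\eps g,
\]
with outcome $(p^i,Q^i)$ and position $Y_i=D\tilde x_i(p^i)$. By Lemma \ref{lem}(iii), each entry of $g(p^i)$ has absolute value $w_e|(Q_\TO-Q^i,D_e)|\le R\le B/\lambda$. Thus $\tilde x_i$ agrees at $p^i$ with the admissible offer $(1-\theta)x_i+\theta\clip_B(\lambda g)$. By uniqueness of clearing, the two offers earn the same payoff.

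Apply Lemma \ref{lem} to the profile in which $i$ submits $\tilde x_i$, with $S'=S+\eps g$. Here $Z=\theta X_i'$, so
\[
\|Q'-Q^i\|\le\theta\|X_i'\|,\qquad\|D\tilde x_i(p')-Y_i\|\le\nu\theta\|X_i'\|.
\]
Since $D\tilde x_i(p')=(1-\theta)X_i'+\eps h'$, we get $\|Y_i-X_i'-\eps h'\|\le2\nu\theta\|X_i'\|$. Lemma \ref{lem}(iii) gives $\|Y_i\|\le\nu\|Q^i\|$. Hence
\[
\ip{\Pcal(Q^i)}{Y_i}\ge\ip{P'}{X_i'+\eps h'}-\nu\theta\|X_i'\|\big(2\|P'\|_*+L\|Q^i\|\big).
\]
Treating $\eps g$ as one more offer, Lemma \ref{lem}(iii) also gives $\sum_i\|X_i'\|\le\nu\|Q'\|$. Adding the equilibrium conditions, we obtain \eqref{eq:sum} with its right side replaced by
\[
\frac{\eps\nu^2}\lambda\,\E\Big[\|Q'\|\big(2\|P'\|_*+L\max_i\|Q^i\|\big)\Big].
\]
After division by $\eps$ and passage to the limit, the right side of \eqref{eq:foc} gains the term $\frac{\nu^2}\lambda\E[2\|P\|_*\|Q\|+L\|Q\|^2]$. By \eqref{eq:moments},
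\[
\E\big[2\|P\|_*\|Q\|+L\|Q\|^2\big]\le4\sqrt{\kappa W_\CTS(W_\star-W_\CTS)}+2\kappa W_\CTS\le4\kappa W_\star.
\]
The bound \eqref{eq:finish} therefore increases by at most $4\kappa\nu^2W_\star/(N\lambda)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:necessary}}

In both cases, the two states are equally likely and the bidders observe nothing. We show that a lone entrant cannot earn a positive expected payoff.

\underline{Case (a):} Label the areas so that $1$ and $n$ cannot trade. Let $u_1=1$ and $u_j=2$ for $1<j<n$, and choose $u_n$ so that $H^{-1}u$ sums to zero. In state $\xi=\pm1$, let
\[
\alpha_\SO=\xi Ku,\qquad\Wcal(Q)=\xi MQ_1-\tfrac12\|Q\|^2.
\]
A lone bidder produces $|Q_j|\le nB$. Take $K>2nB\max_j\beta_j$. Then, whatever she offers, $p_j-p_1$ has the sign of $\xi$ for every neighbor $j$ of area $1$. Her offers are monotone, so her net import into area $1$ is no larger in state $+1$ than in state $-1$. Her expected payoff $M\,\E[\xi Q_1]-\E\|Q\|^2$ is thus nonpositive for every $M>0$. However, $Q_\TO=\xi KH^{-1}u$, so $W_\TO=MK/\beta_1-\frac12K^2\|H^{-1}u\|^2$. This is positive for large $M$.

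\underline{Case (b):} Let the slopes be $b_1<b_2$, and fix $\tau\in(1,b_2/b_1)$. In state $1$, the forecast spread is $b_1(\tau K-Q)$ and the real-time spread is $M-Q$. In state $2$, they are $b_2(K-Q)$ and $-M-Q$. For large $K$, the second forecast exceeds the first throughout $[-B,B]$. A lone bidder's quantities then satisfy $y_2\ge y_1$, and her expected payoff is at most $M(y_1-y_2)/2\le0$. However, $W_\TO=M(\tau-1)K/2-(\tau^2+1)K^2/4$, which is positive for large $M$. \hfill$\square$

\section{Proof of Theorem \ref{th:learn}}

\underline{Upper bound:} Put $k=N^{-1/2}$ and fix a round. Let $Q^i$ be the schedule when bidder $i$ replaces her offer by $kg$. By Lemma \ref{lem}, $Q$ and $Q^i$ lie in the ball of radius $r$, and
\[
\|Q^i-Q\|\le\|k(Q_\TO-Q)-X_i\|\le kr+\|X_i\|.
\]
By \eqref{eq:key} and concavity, her payoff from $kg$ is
\[
k\ip{\Pcal(Q^i)}{Q_\TO-Q^i}\ge k\big(\Wcal(Q_\TO)-\Wcal(Q^i)\big)\ge k\big(\Wcal(Q_\TO)-\Wcal(Q)\big)-kG(kr+\|X_i\|).
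\]
The actual payoffs sum to $\ip{\Pcal(Q)}Q\le Gr$, and $\sum_i\|X_i\|\le\nu r$. Sum over bidders and average over rounds. Then $Nk$ times the average shortfall is at most $Gr(Nk^2+k\nu+1)+N\rho$, which is the stated bound.

\underline{Lower bound:} Let the forecast spread be $t=Q_\TO-Q$, let $u$ be uniform on $[0,1]$, and put $\gamma=(3N)^{-1/2}$. Draw one of four types of round, with probability proportional to its weight. At a kink of $\Wcal$, the real-time spread is $1$.
\begin{center}
\begin{tabular}{ccccc}
Type & Weight & $Q_\TO$ & $\Wcal(Q)$ & Each offer\\\hline
1 & $1+\gamma$ & $u$ & $Q$ & $0$\\
2 & $1$ & $2u$ & $-Q$ & $t/(N-1)$\\
3 & $1$ & $3$ & $\min\{Q,2\}$ & $2t/N$\\
4 & $1$ & $3$ & $\min\{Q,1\}$ & $t/(2N)$
\end{tabular}
\end{center}
A bidder's mean payoffs in the four types are $0$, $-1/(2N-1)$, $2/N$ and $1/N$. For $N\ge2$, their weighted sum is at least $2/N+\gamma^2$. We show that no fixed offer $x$ with $x(0)=0$ earns more.

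In types 1 and 2, her position $y_\theta$ solves $y=x(u-\theta y)$, with $\theta=1$ and $\theta=1/2$ respectively. For $z\ge0$, let $v(z)=\inf\{t:x(t)>z\}$. Then $y_\theta>z$ exactly when $u>v(z)+\theta z$, so
\[
\E y_\theta=\int_0^\infty(1-v(z)-\theta z)^+\,dz.
\]
Let $m$ be the value of $y_1$ at $u=1$. The integrand for $\theta=1$ is positive exactly when $z<m$. Hence $\E y_1\le m$ and $\E y_{1/2}-\E y_1\ge\int_0^m(z/2)\,dz=m^2/4$. Her weighted payoff from these two types is at most $\gamma m-m^2/4\le\gamma^2$.

In type 3, she earns a positive amount only if $t\ge1$. The others then supply at least $2-2/N$, so $t\le2$ and she earns at most $\min\{2/N,x(2)\}$. In type 4, she earns a positive amount only if $t\ge2$, and her position then lies between $x(2)$ and $1/N$. These two types thus yield at most $2/N$ in total.

Finally, the mean shortfall relative to TO is $1/2$ in type 1, at least $-1/2$ in type 2, and zero in types 3 and 4. Its expectation is at least $\gamma/(2(4+\gamma))\ge1/(16\sqrt N)$. \hfill$\square$

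\section{Proof of Theorem \ref{th:correct}}

All quantities in this proof are scalars, and $p$ is the forecast spread at clearing. Put $K=A/N$, $f_i=q_i/N$, $X_i=x_i(p)$ and $P=\Pcal(Q)$. We use two deviations.

\underline{Truncating an offer:} Let bidder $i$ submit $\clip_K(x_i)$. If $|X_i|\le K$, the outcome does not change. If $X_i>K$, the schedule falls and both spreads weakly rise. Her position is then $K$, and she earns at least $KP$. The case $X_i<-K$ is symmetric. In every state, she earns at least $P\clip_K(X_i)$. Adding the equilibrium conditions gives
\begin{equation}
\E\Big[P\sum_i\clip_K(X_i)\Big]\le\E[PQ].
\label{eq:trunc}
\end{equation}

\underline{Moving toward the estimate:} For $0<\eps<1$, let bidder $i$ submit $x_i+\eps(f_i-\clip_K(x_i))$. The map $y\mapsto y+\eps(f_i-\clip_K(y))$ is nondecreasing and $1$-Lipschitz, and it sends $[-B,B]$ into itself. The offer is therefore admissible. Let $(p^i,Q^i)$ be the outcome, and put $y_i=x_i(p^i)$ and $u_i=f_i-\clip_K(y_i)$. Then $|u_i|\le2K$, and clearing gives
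\[
(Q^i-Q)+\big(S(p)-S(p^i)\big)=\eps u_i.
\]
The two terms on the left cannot have opposite signs, so each lies between $0$ and $\eps u_i$. In particular, $\Pcal(Q^i)-P=-b_i\eps u_i$ for some $b_i\in[0,\bar\beta]$. Her gain from the deviation is
\begin{equation}
\eps Pu_i+P(y_i-X_i)-\eps b_iu_i(y_i+\eps u_i).
\label{eq:gain}
\end{equation}

If $|y_i|\le K$, then $u_iy_i=(f_i-y_i)y_i\le K^2/4$. Otherwise $u_iy_i\le0$. The last term of \eqref{eq:gain} is thus at least $-\eps\bar\beta K^2(1/4+4\eps)$.

For the middle term, let $p^-$ be the least of $p,p^1,\dots,p^N$. By monotonicity,
\begin{equation}
\sum_i(X_i-y_i)^+\le\sum_i\big(x_i(p)-x_i(p^-)\big)=S(p)-S(p^-)\le2\eps K.
\label{eq:envelope}
\end{equation}
The greatest of these prices gives $\sum_i(y_i-X_i)^+\le2\eps K$ in the same way. Hence the middle terms sum to at least $-2\eps K|P|$, and $y_i\to X_i$ as $\eps\to0$.

Each gain \eqref{eq:gain} has nonpositive expectation. Sum over $i$, divide by $\eps$, let $\eps\to0$, and add \eqref{eq:trunc}. By concavity,
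\[
\E\,\Wcal(\bar q)-W_\CTS\le\E[P(\bar q-Q)]\le\tfrac14\bar\beta NK^2+2K\,\E|P|.
\]
Write $\Gamma=W_\star-W_\CTS$. The Lipschitz condition gives $W_\star-\E\,\Wcal(\bar q)\le\frac12\bar\beta\,\E(\bar q-Q_\star)^2$ and $\E P^2\le2\bar\beta\Gamma$. The latter implies $2K\,\E|P|\le\Gamma/2+4\bar\beta K^2$. Therefore
\[
\tfrac12\Gamma\le\tfrac12\bar\beta\,\E(\bar q-Q_\star)^2+\tfrac14\bar\beta NK^2+4\bar\beta K^2,
\]
and substituting $K=A/N$ gives the theorem. \hfill$\square$

\section{Proof of Proposition \ref{prop:network}}

Put $M=N^{1/3}$, and take $N$ so large that $MA/N\le B$. For $0<\eps<1$, let bidder $i$ submit the admissible offer $(1-\eps)x_i+\eps(M/N)f_i$, with outcome $(p^i,Q+\Delta_i)$. Put
\[
F_i=(M/N)Df_i,\qquad Y_i=Dx_i(p^i),\qquad U_i=F_i-Y_i.
\]
Then $\|F_i\|\le M\omega A/N$ and $\|U_i\|\le2\omega B$. Her new position is $Y_i+\eps U_i=F_i-(1-\eps)U_i$. With $P=\Pcal(Q)$, her gain is
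\[
\eps\ip P{U_i}+\ip P{Y_i-X_i}-\big(\Delta_i,\,F_i-(1-\eps)U_i\big).
\]
Lemma \ref{lem} applies with $Z=\eps U_i$. By part (i), the last term is at least
\[
-\|\Delta_i\|\|F_i\|+\frac{1-\eps}\eps\|\Delta_i\|^2\ge-\frac{\eps\|F_i\|^2}{4(1-\eps)}.
\]
By part (ii), every entry of $S(p^i)-S(p)$ is at most $2\eps c\,\omega B$ in absolute value. Applying the argument of \eqref{eq:envelope} to each pair in both directions gives $\sum_i\|Y_i-X_i\|\le4\eps\nu\omega B$. Add the equilibrium conditions, divide by $\eps$, and let $\eps\to0$ to get
\[
\E\ip P{M\bar q-Q}\le\frac{M^2\omega^2A^2}{4N}+4\nu\omega B\,\E\|P\|_*.
\]
By \eqref{eq:exit} and $M\ge1$, the left side is at least $M\,\E\ip P{\bar q-Q}\ge M(\E\,\Wcal(\bar q)-W_\CTS)$. With $\Gamma=W_\star-W_\CTS=\frac12\E\|P\|_*^2$, this gives
\[
\Gamma\le\frac{\sigma^2}{2N}+\frac{M\omega^2A^2}{4N}+\frac{4\nu\omega B}M\sqrt{2\Gamma}.
\]
The last term is at most $\Gamma/2+16\nu^2\omega^2B^2/M^2$. Hence $\Gamma=O(M/N+M^{-2})=O(N^{-2/3})$. \hfill$\square$

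\end{document}
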